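\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\pl}{\,\|\,}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{\Large A Normal Form for Identifying Fractional Order Equivalent Circuits with Non-Resonant Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines exactly when two circuits of resistors and constant phase elements (CPEs) have the same impedance, within a class that contains all series-parallel circuits with a CPE and all networks having such circuits as branches. The orders of the CPEs in the first circuit are assumed to be non-resonant: they avoid finitely many explicit hyperplanes, and in particular are distinct. The element values are arbitrary positive numbers. It is proved that a second circuit of the class, with no more CPEs, has the same impedance if and only if it is obtained by rearranging branches, merging or splitting resistors, and applying Zobel's transformation. The impedance thus determines a unique normal form, including its topology. This gives a linear-time test for structural identifiability, the exact number of solutions, and a criterion for two topologies to be indistinguishable. For almost all values of an identifiable circuit with $q$ parameters, $q+1$ noise-free samples of the backward Gr\"unwald-Letnikov model determine the normal form among circuits of the class with at most $q$ parameters. The results are applied to battery models.
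\end{abstract}

\begin{IEEEkeywords}
Identifiability, Distinguishability, Fractional order systems, Equivalent circuits, Batteries.
\end{IEEEkeywords}

\section{Introduction}
The parameters of a model can be given a physical meaning only if the data determine them. \emph{Structural identifiability} asks whether ideal data do so for a given model \cite{Bellman}. \emph{Distinguishability} asks whether they also determine the model. Both questions arise in impedance spectroscopy, where a measurement is interpreted through an equivalent circuit chosen by the user. That different circuits fit the same spectrum is a long-standing objection to the method \cite{Fletcher,Mittal}, and the problem of determining the circuit itself is described as open in \cite{DRT}.

For integer-order circuits, equivalences have been studied since the 1920s \cite{Zobel}. They have been tabulated for small electrochemical circuits \cite{Fletcher}, and classified for networks with at most five elements, at most two of them reactive \cite{Morelli}. Identifiability of a fixed series-parallel network with two kinds of elements is characterised in \cite{MMS}. Generalised Randles circuits are treated in \cite{Randles}, and networks with resistors, inductors and capacitors are studied in \cite{Bortner}.

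Battery models usually contain constant phase elements (CPEs) in place of capacitors. If all CPEs share one order, the theory parallels the integer-order one \cite{Giusti}. Alavi \emph{et al.}\ \cite{Alavi} considered the non-commensurate case, in which each CPE has its own unknown order. Their proofs cover a resistor in series with one or two parallel resistor-CPE pairs. A numerical analysis of a circuit with two CPEs followed in \cite{Aghdam}. In both papers the topology is known in advance.

Here the topology is unknown and the number of CPEs is arbitrary. The orders are required to be \emph{non-resonant} (Definition~\ref{def:nr}), which removes finitely many hyperplanes and excludes repeated orders. There are three results.
\begin{itemize}
\item[-] For any circuit whose CPEs all carry current, the impedance determines the orders, and the resistive multiport seen by the CPEs up to one gain per CPE, among circuits with no more CPEs (Theorem~\ref{thm:lift}).
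\item[-] Among \emph{admissible} circuits (Definition~\ref{def:adm}) with no more CPEs, it determines the circuit itself up to resistor merging and Zobel's transformation (Theorem~\ref{thm:main}). This is the main result, and it holds for all positive element values. The class contains every series-parallel circuit with a CPE, and bridges and lattices of any size built from such branches. Identifiability and distinguishability are thereby decided throughout the class (Corollary~\ref{cor:id}).
\item[-] For almost all values of an identifiable admissible circuit with $q$ parameters, $q+1$ exact samples of the discretised response suffice, among admissible circuits with at most $q$ parameters (Theorem~\ref{thm:samples}).
\end{itemize}

Several ideas are borrowed. Multivariable impedances go back to \cite{Ozaki}. Trees with fractional linear maps on their edges are used for arithmetic read-once formulas in \cite{BHH}, which is the closest precedent for the series-parallel part of the argument. Subcircuits are detected by Leontief's separability criterion \cite{Leontief}. The multiport statement in Theorem~\ref{thm:lift} is a circuit version of the recovery of a symmetric matrix from its principal minors \cite{Engel,AV}. The differentiation argument in Theorem~\ref{thm:samples} is familiar from differential algebra, see \cite{Hong}.

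\section{Model Structure}

\subsection{Circuits and impedances}
A \emph{circuit} $N$ is a finite connected multigraph with two distinct terminals. Its edges are resistors $R_1,\dots,R_m$ and CPEs $Q_1,\dots,Q_n$, where $Q_i$ has impedance $1/(C_is^{\alpha_i})$. The parameter vector is
\[
\theta=(R,C,\alpha)\in(0,\infty)^{m+n}\times(0,1)^n .
\]
Forgetting $\theta$ leaves the \emph{topology} $\cM$. Series and parallel connections are written $+$ and $\|$. Circuits that differ only in the order of series branches, or by reversing a two-terminal subcircuit, are regarded as the same.

Orient the edges, give edge $e$ an impedance $\rho_e>0$, and add an edge $0$ between the terminals to obtain a graph $G$. Kirchhoff's laws place the currents in the cycle space $\cI$ of $G$ and the voltages in the cut space $\cV=\cI^\perp$. There is a unique \emph{solution} $(I,V)\in\cI\times\cV$ with $I_0=1$ and $V_e=\rho_eI_e$ for $e\ne0$. The impedance $F_G(\rho)=-V_0$ is homogeneous of degree one. Kirchhoff's spanning tree formula and Thomson's principle \cite{Bollobas} give
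\begin{equation}\label{eq:kirch}
F_G=\frac{A}{D},\qquad I_e=\frac{J_e}{D},\qquad
\frac{\partial F_G}{\partial\rho_e}=I_e^2 .
\end{equation}
Here $A$, $D$ and $J_e$ are integer polynomials of degree at most one in each variable, and $A,D>0$ for $\rho>0$. The polynomial $J_e$ does not contain $\rho_e$, and is nonzero if $e$ lies on a cycle through edge $0$.

Substituting $R_j$ for the resistors and $x_i/C_i$ for the CPEs gives a rational function $F(x_1,\dots,x_n)$. The measured impedance is
\begin{equation}
Z(s)=F(s^{-\alpha_1},\dots,s^{-\alpha_n}).
\end{equation}
In each variable separately, $F$ is constant or a M\"obius (invertible fractional linear) function, and $\partial_iF=I_i^2/C_i\ge0$. The CPE $Q_i$ is \emph{active} if its current $I_i(x)$ is not identically zero.

\begin{Definition}\label{def:nr}
The orders $\alpha_1,\dots,\alpha_n$ are \emph{non-resonant} if $\sum_i\nu_i\alpha_i\neq0$ for every nonzero integer vector $\nu$ with all $|\nu_i|\le(n+1)!$. \done
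\end{Definition}

\begin{Definition}\label{def:adm}
\emph{Admissible} circuits are generated by the following rules.
\begin{itemize}
\item[-] A single CPE is admissible.
\item[-] An admissible circuit may be connected in series or in parallel with another one, or with a series-parallel network of resistors.
\item[-] In a simple 3-connected graph $G$ with a marked edge $0$, every other edge may be replaced by an admissible circuit. Edge $0$ is deleted and its ends become the terminals. This is a \emph{bridge connection}. \done
\end{itemize}
\end{Definition}

Every series-parallel circuit containing a CPE is admissible. A 2-connected graph decomposes into cycles, bundles of parallel edges and simple 3-connected graphs \cite{Tutte}. Hence any network of admissible branches is admissible, provided each branch lies on a path between the terminals.

All CPEs of an admissible circuit are active. This follows by induction from \eqref{eq:kirch} and the chain rule, because nonconstant functions of disjoint sets of variables jointly take all values in some open set.

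\subsection{Moves and normal forms}
For $\kappa>0$, let $\kappa X$ be the circuit $X$ with every impedance multiplied by $\kappa$. Two \emph{moves} on a subcircuit preserve $F$. A \emph{merge} replaces two resistors in series or in parallel by one. \emph{Zobel's transformation} \cite{Zobel}, used in either direction, is
\begin{equation}\label{eq:zobel}
a+(b\pl X)=\eta b\pl(\eta a+\eta^2X),\quad \eta=1+a/b,
\end{equation}
where $a,b$ are resistors. Both sides are M\"obius in $X$, with the same values at $0$ and $\infty$ and the same derivative at $0$.

For $r,g\ge0$ write
\[
\langle r,g\rangle K=r+\frac{1}{g+1/K}.
\]
This is $K$ with a shunt conductance $g$ and then a series resistor $r$. A zero value means that the element is absent.

\begin{Definition}\label{def:nf}
A \emph{normal form} is a circuit described by a rooted tree whose leaves are the CPEs. Each inner vertex is a series, parallel or bridge connection of its children, of which there are at least two. Each vertex $v$ carries numbers $r_v,g_v\ge0$ and has impedance
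\[
F_v=\langle r_v,g_v\rangle K_v,
\]
where $K_v$ is $x_i/C_i$ at a leaf, and is otherwise the connection of the impedances $F_w$ of the children. It is required that
\begin{itemize}
\item[-] a child $w$ of a series vertex has $r_w=0$, and has $g_w>0$ if it is itself a series vertex;
\item[-] a child $w$ of a parallel vertex has $g_w=0$, and has $r_w>0$ if it is itself a parallel vertex.
\end{itemize}
Its \emph{shape} consists of the tree, the connections (with their marked graphs), and the positions of the nonzero $r_v$ and $g_v$. \done
\end{Definition}

Let $\sigma,\pi\in\{0,1\}$ record whether $r>0$ and whether $g>0$ at the root.

\begin{table}[t]
\caption{The reduction rules}\label{tab}
\centering
\begin{tabular}{lcc}
\hline
Circuit & $(\sigma,\pi)$ & New merges\\
\hline
CPE or bridge connection & $(0,0)$ & $0$\\
$R+N_1$ & $(1,\pi_1)$ & $\sigma_1$\\
$R\pl N_1$ & $(\sigma_1,1)$ & $\pi_1$\\
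$N_1+N_2$ & $(\max(\sigma_1,\sigma_2),0)$ & $\sigma_1\sigma_2$\\
$N_1\pl N_2$ & $(0,\max(\pi_1,\pi_2))$ & $\pi_1\pi_2$\\
\hline
\end{tabular}
\end{table}

\begin{Lemma}\label{lem:red}
Every admissible circuit is reduced to a normal form by a sequence of moves depending only on its topology $\cM$. After purely resistive subcircuits have been merged, the reduction follows Table~\ref{tab}. Let $\cM^\circ$ be the resulting shape and $\delta$ the total number of merges. Then there is an impedance-preserving diffeomorphism from the parameter space of $\cM$ onto the product of that of $\cM^\circ$ with $\R^\delta$.
\end{Lemma}

\noindent{\it Proof:} Use induction on Definition~\ref{def:adm}. A CPE and a bridge connection of normal forms are already normal. By \eqref{eq:zobel}, a normal form can be converted to and from its \emph{shunt form}
\[
\langle r,g\rangle K=(\eta/g)\pl\langle\eta r,0\rangle(\eta^2K),\qquad\eta=1+rg .
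\]
No move is needed for this if $rg=0$.

An added series resistor is merged with $r$, or becomes $r$. An added parallel resistor is treated in the same way in the shunt form, which is then converted back.

In a series connection of $\langle r_1,g_1\rangle K_1$ and $\langle r_2,g_2\rangle K_2$, give a new series root the resistor $r_1+r_2$ and the children $\langle0,g_i\rangle K_i$. If $K_i$ is a series connection and $g_i=0$, attach its children directly instead. In a parallel connection, pass to the shunt forms, give the combined outer shunts to a new parallel root, and take the remainders as children. If $K_i$ is a parallel connection and $r_i=0$, attach its children directly. The results are normal and agree with the table.

Move \eqref{eq:zobel} preserves $a/b$, so it is a diffeomorphism of positive parameter spaces. A merge of $a$ and $b$ becomes one when $\log(a/b)$ is kept as an extra coordinate. \done

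\section{Structural Identifiability}
This section first recovers $F$ from $Z$, and then the normal form from $F$. As in \cite{Alavi}, a topology is \emph{globally identifiable}, \emph{identifiable} or \emph{unidentifiable} at $\theta$ if one, finitely many or infinitely many parameter vectors give the same impedance as $\theta$.

\subsection{Arbitrary circuits}
Put $f(u)=F(e^{u_1},\dots,e^{u_n})$. The $i$-th component of $\nabla f$ is the power dissipated in $Q_i$. The next lemma says that any one of these powers can dominate the others.

\begin{Lemma}\label{lem:cone}
If all CPEs are active, the closed convex cone generated by $\{\nabla f(u):u\in\R^n\}$ is $[0,\infty)^n$.
\end{Lemma}

\noindent{\it Proof:} By \eqref{eq:kirch}, $\nabla f$ is a positive multiple of the nonnegative vector $(x_jJ_j^2/C_j)_j$. Fix $i$ and choose a monomial $\prod_{j\in S}x_j$ occurring in $J_i$, so that $i\notin S$. Put $x_i=1$, $x_j=\lambda$ for $j\in S$, and $x_j=1/\lambda$ otherwise. As $\lambda\to\infty$, $x_iJ_i^2$ is asymptotic to a positive multiple of $\lambda^{2|S|}$.

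For $j\in S$ one has $J_j=O(\lambda^{|S|-1})$, because $J_j$ does not contain $x_j$. For the other $j$ one has $J_j=O(\lambda^{|S|})$. Thus $x_jJ_j^2=O(\lambda^{2|S|-1})$ for all $j\ne i$, and the direction of $\nabla f$ tends to the $i$-th axis. \done

\smallskip
The \emph{port space} $\cP(N)$ is the set of vectors $(V_i,I_i)_{i=0}^n$, on edge $0$ and the CPE edges, that extend to a pair in $\cI\times\cV$ obeying Ohm's law on the resistors.

\begin{Theorem}\label{thm:lift}
{\it Let $N$ be a circuit with $n\ge1$ CPEs, all active, and non-resonant orders $\alpha$. Let $N'$ be a circuit with $n'\le n$ CPEs and any orders $\alpha'$. The following are equivalent.
\begin{itemize}
\item[(a)] $Z=Z'$.
\item[(b)] $n'=n$ and, after renumbering, $\alpha'=\alpha$ and $F'=F$.
\item[(c)] $n'=n$ and, after renumbering, $\alpha'=\alpha$ and there are real $k_i\neq0$ with $C_i'=k_i^2C_i$ such that the scalings $(V_i,I_i)\mapsto(V_i/k_i,k_iI_i)$, $1\le i\le n$, carry $\cP(N)$ onto $\cP(N')$.
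\end{itemize}}
\end{Theorem}

The first two steps below prove that (a) implies (b). The converse is immediate.

\smallskip
{\em Step 1:} The polynomial $E(x,y)=A(x)D'(y)-A'(y)D(x)$ has exponent vectors in $\{0,1\}^{n+n'}$ and vanishes at $(s^{-\alpha},s^{-\alpha'})$ for all $s>0$. Group the exponent vectors by their inner product with $(\alpha,\alpha')$. Distinct powers of $s$ are linearly independent, so the coefficients in each group sum to zero. Let $\cL$ be the orthogonal complement of all differences of vectors in a common group. Then $(\alpha,\alpha')\in\cL$, and $E(e^u,e^v)=0$ for all $(u,v)\in\cL$.

Suppose that $\cL$ does not project onto the first factor $\R^n$. Then $\cL^\perp$ contains a nonzero vector whose second part is zero. Choose a basis of $\cL^\perp$ among the differences, whose entries lie in $\{-1,0,1\}$. The second parts of the basis vectors are linearly dependent. A minimal dependent subfamily has $k+1\le n+1$ members. By Cramer's rule it satisfies a nontrivial integer relation with coefficients of modulus at most $k!$. The same combination of the full basis vectors is $(\nu,0)$, with $\nu\ne0$, $|\nu_i|\le(n+1)!$ and $\nu\cdot\alpha=0$. This contradicts non-resonance.

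The projection is therefore onto. Since $\alpha\neq0$, there is a linear map $\Lambda$ with graph in $\cL$ and $\Lambda\alpha=\alpha'$. With $\tilde f(v)=F'(e^v)$,
\begin{equation}\label{eq:lift}
f(u)=\tilde f(\Lambda u)\qquad\text{for all }u\in\R^n .
\end{equation}

{\em Step 2:} Differentiation gives $\nabla f(u)=\Lambda^\top\nabla\tilde f(\Lambda u)$. The vectors on the left span $\R^n$ by Lemma~\ref{lem:cone}. Hence $n'=n$, $\Lambda$ is invertible, and all CPEs of $N'$ are active. The lemma now applies to both circuits, so $\Lambda^\top$ maps $[0,\infty)^n$ onto itself and permutes its extreme rays. After renumbering, $\Lambda=\mathrm{diag}(\lambda_i)$ with $\lambda_i>0$.

Fix all variables except $x_i$ at generic positive values. Then \eqref{eq:lift} shows that $x_i^{\lambda_i}$ is a M\"obius function of $x_i$. Thus $\lambda_i=1$, which proves (b).

\smallskip
{\em Step 3:} It remains to compare (b) and (c). Since $\cV=\cI^\perp$, Ohm's law makes the symplectic form $\sum_{i=0}^n(V_i\hat I_i-\hat V_iI_i)$ vanish on $\cP(N)$. So $\dim\cP(N)\le n+1$. Choose $a>0$ with all $I_i(a)\neq0$. On the solution at $x$, the linear functionals $I_0$ and $C_iV_i-a_iI_i$ take the values $1$ and $(x_i-a_i)I_i(x)$. These $n+1$ functions have independent first-order expansions at $a$. Hence the solutions span $\cP(N)$.

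If (b) holds, the same is true for $N'$, and $I_i'^2/C_i'=\partial_iF=I_i^2/C_i$. So $I_i'=k_iI_i$ as rational functions, with $k_i^2=C_i'/C_i$, and $V_i'=V_i/k_i$. This gives (c). Conversely, under (c) the scaled solution of $N$ satisfies the laws of $N'$, so $F'=F$. \done

\subsection{Admissible circuits}

\begin{Theorem}\label{thm:main}
{\it Let $N$ be an admissible circuit with non-resonant orders. Let $N'$ be an admissible circuit with no more CPEs and any orders. The following are equivalent.
\begin{itemize}
\item[(a)] $N$ and $N'$ have the same impedance.
\item[(b)] They have the same normal form, including its element values and orders.
\item[(c)] They are related by a finite sequence of merges, inverse merges and Zobel transformations.
\end{itemize}}
\end{Theorem}

Two lemmas are needed, one for series and parallel connections and one for bridges. Let $U$ be a rational function that depends on each of its variables. Call $U$ \emph{split} if it is a sum of two functions of complementary nonempty sets of variables. Call a set $S$ of variables a \emph{module} of $U$ if the ratios $\partial_iU/\partial_jU$, $i,j\in S$, do not depend on the variables outside $S$. Applying a M\"obius map to $U$ does not change its modules. Both parts of a splitting are modules.

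\begin{Lemma}\label{lem:split}
If $\varphi$ is M\"obius and both $U$ and $\varphi(U)$ are split, then $\varphi$ is affine.
\end{Lemma}

\noindent{\it Proof:} Let the splittings be $(S,S^c)$ and $(T,T^c)$. Either $S\cap T$ and $S^c\cap T^c$ are both nonempty, or $S\cap T^c$ and $S^c\cap T$ are. So some pair $i,j$ is separated by both splittings, and
\[
0=\partial_i\partial_j\varphi(U)=\varphi''(U)\,\partial_iU\,\partial_jU .
\]
Hence $\varphi''=0$. \done

\smallskip
Two standard facts about a simple 3-connected graph will be used \cite{Oxley}. First, if its edges are partitioned into $S$ and $S^c$, each with at least two members, then the rank function of its cycle matroid satisfies
\begin{equation}\label{eq:conn}
\mathrm{rk}(S)+\mathrm{rk}(S^c)-\mathrm{rk}(S\cup S^c)\ge2 .
\end{equation}
Second, by Whitney's theorem, an edge bijection between two such graphs under which their cycles correspond is induced by an isomorphism.

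\begin{Lemma}\label{lem:bridge}
Let $G$ and $G'$ be simple 3-connected graphs with edges $0,1,\dots,\ell$.
\begin{itemize}
\item[(i)] $F_G$ has no module $S$ with $2\le|S|\le\ell-1$.
\item[(ii)] Suppose that
\begin{equation}\label{eq:rigid}
\varphi_0(F_G(\rho))=F_{G'}(\varphi_1(\rho_1),\dots,\varphi_\ell(\rho_\ell)),
\end{equation}
where each $\varphi_e$ is a real M\"obius map that is positive and increasing on some interval of positive numbers. Then all $\varphi_e$ are multiplication by one constant $\kappa>0$, and $G\cong G'$ with edge labels preserved.
\end{itemize}
\end{Lemma}

\noindent{\it Proof:} Choose $\rho^*>0$ whose solution $(I^*,V^*)$ has no zero current. Every pair $(I,V)\in\cI\times\cV$ near $(I^*,V^*)$ is a multiple of a solution, namely of the one for $\rho_e=V_e/I_e>0$.

(i) Consider the linear space of pairs in $\cI\times\cV$ with $V_e=\rho_e^*I_e$ for $e\in S$. Its points near $(I^*,V^*)$ correspond to changing $\rho$ only outside $S$. If $S$ is a module, then by \eqref{eq:kirch} the ratios $I_e/I_{e'}$, $e,e'\in S$, are constant there. So the map $(I,V)\mapsto I|_S$ has rank one on this space.

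The image of this map is $\cI|_S\cap\mathrm{diag}(\rho^*_S)^{-1}\cV|_S$, of dimension at least $\dim\cI|_S+\dim\cV|_S-|S|$. Now $\dim\cV|_S=\mathrm{rk}(S)$ and
\[
\dim\cI|_S=|S|-\mathrm{rk}(S\cup S^c)+\mathrm{rk}(S^c).
\]
The set $S^c$ contains edge $0$ and at least one other edge. By \eqref{eq:conn} the image has dimension at least two, a contradiction.

(ii) A M\"obius map divided by its derivative is a polynomial of degree at most two. Write $\varphi_e/\varphi_e'=\psi_e$, with $\psi_e(\rho)=a_e+b_e\rho+c_e\rho^2$. By \eqref{eq:rigid}, Euler's identity for the homogeneous function $F_{G'}$ becomes
\[
\sum_{e=1}^{\ell}\psi_e(\rho_e)I_e^2=\psi_0(F_G).
\]
Its homogeneous parts of degrees zero and two in $\rho$ are
\begin{equation}\label{eq:quad}
\sum_{e=1}^{\ell}a_eI_e^2=a_0I_0^2,\qquad
\sum_{e=1}^{\ell}c_eV_e^2=c_0V_0^2 .
\end{equation}
These hold near $(I^*,V^*)$, and hence on all of $\cI$ and $\cV$.

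By Menger's theorem, each edge is the only common edge of some two cycles. Since $G$ is simple, it is also the only common edge of the cuts around its two ends. Evaluating the bilinear forms associated with \eqref{eq:quad} on these pairs gives $a_e=c_e=0$ for $0\le e\le\ell$. Therefore $\varphi_e(\rho)$ is $\kappa_e\rho$ or $\kappa_e/\rho$. The hypothesis leaves only $\kappa_e\rho$ with $\kappa_e>0$.

Differentiating \eqref{eq:rigid} now gives $I'_e=\pm(\kappa_0/\kappa_e)^{1/2}I_e$ with constant signs. This diagonal map carries the cycle space of $G$ onto that of $G'$. Cycles are the minimal supports of nonzero vectors in the cycle space, so $G$ and $G'$ have the same cycles, and Whitney's theorem applies. A current supported on one cycle has constant modulus along it. Every edge lies on a cycle through edge $0$, so $\kappa_e=\kappa_0$. \done

\medskip
\noindent{\it Proof of Theorem~\ref{thm:main}:} Lemma~\ref{lem:red} shows that (b) implies (c), and (c) clearly implies (a). By Theorem~\ref{thm:lift}, it remains to prove that two normal forms with the same function
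\[
F=\langle r,g\rangle K=\langle r',g'\rangle K'
\]
are equal. The proof is by induction on $n$. Subtrees and positive multiples of normal forms are normal forms. All the functions $F_v$ and $K_v$ are positive and nondecreasing for $x>0$, and depend on each of their variables. If $n=1$, then $K'=\kappa K$ with $\kappa>0$ and Step~4 applies directly. Let $n\ge2$.

\smallskip
{\em Step 1: The type of the root.} The variables of each child of the root form a module of $F$. Suppose the root is a bridge, so that it has at least five children. Then every proper module $S$ lies within one child.

To see this, suppose that $S$ meets two children. One variable can then be chosen from each child so that at least two of them lie in $S$ and at least one does not. This is clear if $S$ misses some child. Otherwise, take any variable outside $S$, and take variables in $S$ from all the other children. Fix the unchosen variables generically. Each $F_w$ becomes a M\"obius function of its chosen variable, and the chain rule yields a module of $F_G$ forbidden by Lemma~\ref{lem:bridge}(i).

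Thus the children of a bridge root are the maximal proper modules of $F$. Two proper modules cannot cover all the variables, so no M\"obius function of $F$ is split.

For a series or parallel root, on the other hand, $F=\mu(U)$ with $\mu$ M\"obius and $U$ split: take $U=K$ or $U=1/K$. By Lemma~\ref{lem:split}, the value $\omega(F)=\mu(\infty)$ is the same for every representation of this kind. It equals
\begin{equation}\label{eq:omega}
\omega(F)=\begin{cases}r+1/g\in(0,\infty]&\text{for a series root},\\ r&\text{for a parallel root}.\end{cases}
\end{equation}
Since $r<F(x)<r+1/g$ for $x>0$, the value $\omega(F)$ lies above the range of $F$ in the first case and below it in the second. Hence $F$ determines the type of the root.

The next two steps show that the children of the two roots correspond, and that for some $\kappa>0$
\begin{equation}\label{eq:prop}
K'=\kappa K,\qquad F_w'=\kappa F_w\ \text{ for every child }w .
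\end{equation}

{\em Step 2: Bridge roots.} By Step~1 the children have the same sets of variables. Fix generically the variables outside a child $w$. Then $F$ is a M\"obius function of $F_w$ and also of $F_w'$, so $F_w'=\varphi_w(F_w)$ with $\varphi_w$ real M\"obius. Likewise $K'=\varphi_0(K)$. These maps are positive and increasing on the ranges of $F_w$ and $K$. The vector $(F_w)_w$ takes all values in an open set, so \eqref{eq:rigid} holds identically. Lemma~\ref{lem:bridge}(ii) gives \eqref{eq:prop} and identifies the two graphs.

\smallskip
{\em Step 3: Series and parallel roots.} For series roots, Lemma~\ref{lem:split} gives $K'=\kappa K+d$, and $\kappa>0$ by monotonicity.

No child $F_w$ is split. This is trivial for a leaf and follows from Step~1 for a bridge. For the other children $\omega(F_w)$ is finite by \eqref{eq:omega} and Definition~\ref{def:nf}, whereas a split function has $\omega=\infty$.

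If the variables of $w$ met two children of the other root, fixing the variables outside $w$ in $K'=\kappa K+d$ would split $F_w$. The same holds with the roots exchanged. So the two partitions agree, and $F_w'=\kappa F_w+d_w$ with constants $d_w$. If $d_w>0$, then $F_w'$ has the normal form $\langle d_w,g_w/\kappa\rangle(\kappa K_w)$. Its given normal form has $r_w'=0$, which contradicts the induction hypothesis. The case $d_w<0$ is symmetric. Thus all $d_w=0$, and \eqref{eq:prop} follows.

For parallel roots, apply the same argument to $1/K=\sum_w1/F_w$. If $1/F_w$ were split, then $w$ would be a series or parallel vertex with $\omega(F_w)=0$, which \eqref{eq:omega} and Definition~\ref{def:nf} exclude. Hence $1/F_w'=1/(\kappa F_w)+d_w$. If $d_w>0$, then $F_w'$ is $\kappa F_w$ in parallel with a resistor. By Table~\ref{tab} it has a normal form with $g>0$ at the root, although $g_w'=0$. This again contradicts the induction hypothesis, and \eqref{eq:prop} follows as before.

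\smallskip
{\em Step 4: The scale.} Since $K'=\kappa K$, the M\"obius maps $y\mapsto\langle r,g\rangle y$ and $y\mapsto\langle r',g'\rangle(\kappa y)$ coincide. Their values and derivatives at $0$ give $r=r'$ and $\kappa=1$, and then $g=g'$. Corresponding children now have equal impedances, so their normal forms agree by induction. \done

\medskip
The proof also shows that $\cM^\circ$ and $\delta$ do not depend on the order of the reduction. Let $\mathrm{Aut}(\cM^\circ)$ be the group of permutations of the CPEs induced by automorphisms of the shape.

\begin{Corollary}\label{cor:id}
{\it Let $\cM$ be an admissible topology, and let $\theta$ have non-resonant orders.
\begin{itemize}
\item[(i)] The parameter vectors of $\cM$ with the same impedance as $\theta$ form exactly $|\mathrm{Aut}(\cM^\circ)|$ disjoint copies of $\R^\delta$. So $\cM$ is identifiable at $\theta$ if and only if $\delta=0$, and globally identifiable if and only if, in addition, $\mathrm{Aut}(\cM^\circ)$ is trivial.
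\item[(ii)] Let $\cM'$ be admissible with no more CPEs. If $\cM$ and $\cM'$ reduce to the same shape, they produce exactly the same set of impedances. Otherwise no parameter vector of $\cM'$ reproduces the impedance of $\theta$.
\end{itemize}}
\end{Corollary}

\noindent{\it Proof:} By Theorem~\ref{thm:main}, the parameter vectors of $\cM^\circ$ with the given impedance form one orbit of $\mathrm{Aut}(\cM^\circ)$. The action on this orbit is free because the orders are distinct. Lemma~\ref{lem:red} gives (i). The two assertions of (ii) follow from Lemma~\ref{lem:red} and Theorem~\ref{thm:main}, respectively. \done

\smallskip
Given the construction of $\cM$, Table~\ref{tab} computes $\delta$ in linear time, without any algebra on the parameters.

\begin{Remark}
Distinct orders alone do not suffice. If $\alpha_1+\alpha_4=\alpha_2+\alpha_3$ and $C_1C_4=C_2C_3$, the balanced bridge identity
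\[
(Q_1+Q_2)\pl(Q_3+Q_4)=(Q_1\pl Q_3)+(Q_2\pl Q_4)
\]
equates two different normal forms. The bound on the number of CPEs in $N'$ is also needed, since a CPE can be divided into two of the same order. \done
\end{Remark}

\begin{Remark}
Without admissibility the problem contains the inverse problem for general resistor networks. Take a connected resistor network with at least three boundary nodes. Use one pair as terminals and join every other pair by a CPE. The voltage law around triangles forces all $k_i=1$ in Theorem~\ref{thm:lift}. Two networks fitted with the same non-resonant CPEs therefore have equal impedances exactly when their boundary response matrices agree. Already for circular planar networks this brings in the star-triangle transformation \cite{Curtis}. \done
\end{Remark}

\subsection{Finite time-domain data}
Replace each $s^{\alpha_i}$ by the backward Gr\"unwald-Letnikov operator $T_s^{-\alpha_i}(1-z^{-1})^{\alpha_i}$, where $T_s$ is a fixed sample time. The discrete transfer function is
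\[
H(z)=Z\big((1-z^{-1})/T_s\big)=\sum_{j\ge0}h_jz^{-j}.
\]
The circuit starts at rest and is driven by any known input whose first sample is nonzero. Let $y_0,y_1,\dots$ be the noise-free output.

\begin{Theorem}\label{thm:samples}
{\it Let $\cM$ be admissible with $\delta=0$ and $q=m+2n$ parameters. For almost every $\theta$, every admissible circuit with at most $q$ parameters that reproduces $y_0,\dots,y_q$ has the same normal form. For almost every $\theta$, the first $q-1$ samples are reproduced by a continuum of parameter vectors of $\cM$.}
\end{Theorem}

{\em Step 1:} Knowing $y_0,\dots,y_k$ is equivalent to knowing $h_0,\dots,h_k$. This in turn is equivalent to knowing the derivatives $\zeta_0,\dots,\zeta_k$ of $t\mapsto Z(e^t/T_s)$ at $t=0$. Use the coordinates $\xi=(R,b,\alpha)$, where $b_i=T_s^{\alpha_i}/C_i$. Then $\zeta_0$ is a rational function of $\xi$ over $\Q$, and
\[
\zeta_{j+1}=\mathcal D\zeta_j,\qquad \mathcal D=-\sum_i\alpha_ib_i\frac{\partial}{\partial b_i}.
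\]

Let $d\le q$ be the least index for which the functions $\zeta_0,\dots,\zeta_d$ are algebraically dependent over $\Q$. Choose a relation $\Phi(\zeta_0,\dots,\zeta_d)=0$ of least degree in the last variable. Let $\Psi$ be the partial derivative of $\Phi$ in that variable, so that $\Psi(\zeta_0,\dots,\zeta_d)\not\equiv0$. Applying $\mathcal D$ repeatedly gives, for $j\ge1$,
\begin{equation}\label{eq:rec}
\Psi(\zeta_0,\dots,\zeta_d)\,\zeta_{d+j}=\Phi_j(\zeta_0,\dots,\zeta_{d+j-1}),
\end{equation}
where the polynomials $\Phi_j$ depend only on $\Phi$.

\smallskip
{\em Step 2:} For almost every $\theta$ the entries of $\xi$ are algebraically independent over $\Q$. Fix such a point. Its orders are non-resonant, $\Psi$ does not vanish there, and the map $(\zeta_0,\dots,\zeta_d)$ has constant rank $d$ nearby. If $d<q$, this map would be constant on a curve through $\xi$. By \eqref{eq:rec} and analyticity, $Z$ would be constant on the curve, contrary to Corollary~\ref{cor:id}. Hence $d=q$. The map $(\zeta_0,\dots,\zeta_{q-2})$ has constant rank $q-1$ near $\xi$, which proves the last assertion.

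\smallskip
{\em Step 3:} Let a second circuit, with coordinates $\xi'$ and functions $\zeta_j'$, reproduce $y_0,\dots,y_q$. The field $\Q(\xi')$ contains the $q$ algebraically independent numbers $\zeta_0(\xi),\dots,\zeta_{q-1}(\xi)$. So $\xi'$ has exactly $q$ entries, and they are algebraically independent. The equation $\Phi(\zeta_0',\dots,\zeta_q')=0$ holds at $\xi'$, and therefore identically. The $\zeta_j'$ thus satisfy \eqref{eq:rec} with the same initial values, and $Z'=Z$. Both circuits have non-resonant orders, so Theorem~\ref{thm:main} applies, with $N$ chosen to have at least as many CPEs as $N'$. \done

\begin{Remark}
The scheme of \cite{Alavi} contains an extra forward shift, and Theorem~\ref{thm:samples} is not claimed for it. Theorems~\ref{thm:lift} and~\ref{thm:main} do hold for its transfer function with untruncated memory, if $1,\alpha_1,\dots,\alpha_n$ are linearly independent over $\Q$. With $s=(1-z^{-1})/T_s$, that scheme substitutes $x_i=(1-T_ss)s^{-\alpha_i}$. Repeat Step~1 of Theorem~\ref{thm:lift} with $\log s$ as an extra coordinate. The projection of $\cL$ is a rational subspace containing $(1,-\alpha)$, so it is the whole space. This gives $\alpha'=\Lambda\alpha+\gamma$ and
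\[
F\big((1-T_ss)e^u\big)=F'\big((1-T_ss)s^{-\gamma}e^{\Lambda u}\big)
\]
for all $u$ and $0<s<1/T_s$. For fixed $s$, Step~2 shows that $\Lambda$ is the identity after renumbering. Then $F(x)=F'(s^{-\gamma}x)$. Differentiation in $s$ and Lemma~\ref{lem:cone} give $\gamma=0$. \done
\end{Remark}

\section{Structural Identifiability in Battery Systems}
The orders are non-resonant throughout this section unless stated otherwise. Each conclusion follows from Table~\ref{tab} and Corollary~\ref{cor:id}.

\subsection{Series and nested circuits}
Three common models for a spectrum with two arcs are
\begin{align*}
\cM_1&=R_0+(R_1\pl Q_1)+(R_2\pl Q_2),\\
\cM_2&=R_0+\big(Q_1\pl(R_1+(R_2\pl Q_2))\big),\\
\cM_3&=R_0+\big(R_1\pl Q_1\pl(R_2+Q_2)\big).
\end{align*}
For $\alpha_1=\alpha_2$ they are the Foster and Cauer forms, the standard example of circuit ambiguity. All three have $\delta=0$.

The circuit $\cM_1$, studied in \cite{Alavi}, is normal with a series root. It has exactly two solutions, and its version with $n$ pairs has exactly $n!$. The circuit $\cM_3$ is normal with a parallel root and has no symmetry, and one Zobel transformation turns $\cM_2$ into $\cM_3$. So $\cM_2$ and $\cM_3$ are each globally identifiable, but no impedance measurement can separate them. Both are distinguishable from $\cM_1$ for all element values.

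\subsection{A hidden symmetry}
The circuit
\[
(R_1\pl Q_1)+\big(R_2\pl(R_3+Q_2)\big)
\]
has no symmetry exchanging its CPEs. However, it reduces to $\cM_1$ without a merge. It therefore has exactly two solutions, and the data cannot tell which order belongs to which CPE.

\subsection{Ladder circuits}
A ladder for a graded porous electrode, with a separate order in each section, is given by $L_1=R_1'+(R_1\pl Q_1)$ and
\[
L_j=R_j'+(R_j\pl Q_j\pl L_{j-1}).
\]
No two resistors are in series or in parallel. Yet every $L_j$ has $(\sigma,\pi)=(1,1)$, so each new section causes one merge, and $\delta=n-1$ for $L_n$. The ladder is unidentifiable for $n\ge2$. Its normal form is the ladder with $R_1,\dots,R_{n-1}$ removed and the other values changed. The impedance therefore cannot locate the charge transfer resistances along the ladder.

\subsection{The number of distinguishable models}
Let $a_n$ count the series-parallel shapes with $n$ CPEs and a series root with $r=g=0$. By symmetry, $a_n$ also counts those with a parallel root. A series vertex has two possible children with one CPE, and $3a_j$ with $j\ge2$ CPEs. So $a_n$ is the number of multisets of at least two such children with $n$ CPEs in total, which gives $a_2=3$, $a_3=22$ and $a_4=209$.

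The root has four resistor patterns, and two types when $n\ge2$. Hence the infinitely many series-parallel topologies with $1,2,3,4$ CPEs fall into exactly $4$, $24$, $176$, $1672$ distinguishable classes. The tree of a normal form has at most $2n-1$ vertices, so each class has a representative with at most $2n$ resistors.

\section{Conclusions}
For non-resonant orders, the impedance of an admissible circuit determines its normal form among admissible circuits with no more CPEs. The only ambiguities are rearrangement of branches, resistor merging and Zobel's transformation. Identifiability, the number of solutions and distinguishability can therefore be read from the circuit diagram. The classification does not cover repeated orders, such as those of several ideal capacitors, and it assumes exact data. How much noise can be tolerated near a resonance remains a question of practical identifiability.

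\end{document}
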